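# Sample and communication trade-offs in proof systems for FARNESS

Claude

*Autonomous unpublished manuscript*

## Abstract

In a proof system for ϵ-FARNESS, a prover convinces a verifier that two unknown distributions over $[n]$ are ϵ-far apart rather than identical. Goldreich, Herman and Rothblum (ECCC, TR25-201) gave a private-coin system in which the verifier takes $t$ samples, the honest prover takes $\widetilde O(n/(\epsilon^4\sqrt t))$ samples, and $O(t\log n)$ bits are exchanged.

Let $t\le m\le n$ satisfy $t\ge r$, where $r=n^2/(\epsilon^4m^2)$. We give proof systems in which the verifier takes $O(t)$ samples and the honest prover takes $O(m)$ samples. One is *non-interactive*, with a proof of $O(rm/t)$ bits. In the others, for any $K\in[2,m/t]$, the verifier sends $O(r\log K)$ bits and the prover sends $O(rm/(tK))$ bits.

We prove that this entire trade-off is optimal up to constant factors, for any number of rounds, provided that $n^{-1/4}\le\epsilon\le1/4$ and that $t$ is at most a small constant fraction of the sample complexity of testing. Under the same provisos, we also obtain tight bounds for provers that know both distributions. In that case, for $t=\Omega(1/\epsilon^2)$, public-coin systems require $\Theta(n/(\epsilon^2t))$ bits.

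## 1 Introduction

A proof system for a claim about distributions consumes four resources: the samples taken by each party, and the bits sent by each party. The study of doubly-sublinear proofs concentrates on the first two, but the last two determine what kind of object the proof is. If the verifier must send information about its samples, then each verifier needs its own session with the prover. If only the prover speaks, then the proof can be published once and checked by anybody who has a few samples. We study all four resources together, for one basic problem.

### 1.1 The problem and what was known

The instances of **ϵ-FARNESS** are pairs $(P,Q)$ of distributions over $[n]$. A pair is a YES-instance if its total variation distance exceeds ϵ, and a NO-instance if $P=Q$. Without a prover, the sample complexity of this problem is $\Theta(T)$, where $T=\max(n^{2/3}/\epsilon^{4/3},\sqrt n/\epsilon^2)$; see [6].

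The main result of Goldreich, Herman and Rothblum [11, Thm. 1.4] is a proof system in which the verifier takes $t$ samples, for any $t$ between $\Omega(1/\epsilon^2)$ and $T$. Its honest prover takes $\widetilde O(n/(\epsilon^4\sqrt t))$ samples (at best), the verifier sends $O(t\log n)$ bits, and the prover replies with $O(1)$ bits. Its soundness relies on the secrecy of the verifier's coins.

It is natural to ask whether interaction and secrecy are needed, and how much communication is needed with and without them.

### 1.2 Our results

Throughout, $t$ refers to the verifier's samples and $m$ to the honest prover's. We write $m=\infty$ for a prover that knows $P$ and $Q$. Our bounds are stated in terms of

$$k=\min(m,n)\qquad\text{and}\qquad r=\begin{cases}n^2/(\epsilon^4m^2)&\text{if } m\le n,\\ n/(\epsilon^4m)&\text{if } n\le m\le n/\epsilon^2,\\ 1/\epsilon^2&\text{if } m\ge n/\epsilon^2.\end{cases}\tag{1}$$

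Intuitively, $1/\sqrt r$ is the advantage with which the prover can guess whether a fresh sample came from $P$ or from $Q$.

**Theorem 1.1** (proof systems for ϵ-FARNESS): *Let $\epsilon\in(0,1)$ and $r\le t\le m$. Then ϵ-FARNESS has the following proof systems, in each of which the honest prover takes $O(m)$ samples.*

1. (Laconic prover): *A two-message system in which the verifier takes $O(r)$ samples and sends $O(r\log(2+k/r))$ bits, and the prover sends two bits.*
2. (No interaction): *A system in which the verifier takes $O(t)$ samples and sends nothing, and the prover sends $O(rk/t)$ bits.*
3. (In between): *For every $K\in[2,k/t]$, a system of at most three messages in which the verifier takes $O(t)$ samples and sends $O(r\log K)$ bits, and the prover sends $O(rk/(tK))$ bits.*

To compare with [11], take $1/\epsilon^2\le t\le T$. The hypothesis then holds with

$$m=O\left(\frac{n}{\epsilon^2\sqrt t}+\frac{n}{\epsilon^4t}\right).$$

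Hence, Part 1 subsumes [11, Thm. 1.4]. The prover saves a factor of $\min(\epsilon^{-2},\sqrt t)$ as well as the polylogarithmic factors, and the communication drops to $O(t\log(2+k/t))$. Part 2 attains the same sample complexities with neither interaction nor secrecy, at the price of a longer proof.

Our main technical result is that this price is unavoidable, and more generally that the trade-off of Theorem 1.1 is the right one.

**Theorem 1.2** (one of the parties must talk a lot): *There is a constant $c>0$ for which the following holds. Let $n^{-1/4}\le\epsilon\le1/4$ and $t\le c\cdot n^{2/3}/\epsilon^{4/3}$, and let either $m\le n$ or $m=\infty$. Consider a proof system for ϵ-FARNESS, with any number of rounds, in which the verifier takes $t$ samples and sends $a$ sample-dependent bits, and the honest prover takes $m$ samples and sends $b$ bits. Then $t\ge cr$ and $k/t\ge4$, and for every $K\in[2,k/t]$,*

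$$a\ge c\cdot r\log K\qquad\text{or}\qquad b\ge c\cdot\frac{rk}{tK}.$$

The condition $\epsilon\ge n^{-1/4}$ says that $T=n^{2/3}/\epsilon^{4/3}\le n$. The condition on $t$ is necessary up to the constant, since a verifier with $O(T)$ samples needs no prover. Public-coin systems have $a=0$, and for them we use $K=2$. For general systems we use $K=\sqrt{k/t}$. Combining these with Theorem 1.1, applied with $t$ and $m$ scaled down by a constant, we get the following.

**Corollary 1.3** (the communication complexity of proving FARNESS): *Let $\epsilon,t,m$ be as in Theorem 1.2, and let $t\ge c'r$ for a sufficiently large constant $c'$. With sample complexities $t$ and $m$, the least possible communication is*

- *$\Theta(r\log(k/t))$ for general proof systems, and*
- *$\Theta(rk/t)$ for public-coin proof systems, as well as for non-interactive ones.*

*The latter bound equals $\Theta(n^2/(\epsilon^4mt))$ when $m\le n$, and $\Theta(n/(\epsilon^2t))$ when $m=\infty$.*

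Thus, in this range, public-coin interaction is no better than a single message. The corollary also exhibits an abrupt transition. For constant $\epsilon\le1/4$, a verifier with $O(n^{2/3})$ samples needs no proof, but reducing its sample by a large constant factor requires a public-coin proof of $\Omega(n^{1/3})$ bits.

For constant $\epsilon\le1/4$, the two cases of Theorem 1.2 cover all values of $m$. For smaller ϵ and $n<m<n/\epsilon^2$, we prove the lower bound only with $r/\log^2n$ in place of $r$ (see the end of Section 5).

**Related work and credits.** Proof systems for distributions were introduced by Chiesa and Gur [7]. Their generic bound for public-coin systems gives communication $\Omega(n^{2/3}/t)$ for constant ϵ, where we obtain $\Omega(n/t)$. Canonne et al. [5] study FARNESS with provers that know their distributions.

The trade-off between the two *sample* complexities is implicit in earlier work. Gerber and Polyanskiy [10], and Gerber, Han and Polyanskiy [9], determined the sample complexity of likelihood-free hypothesis testing. Together with the argument of [11, Sec. 4.2], their results show that $t=\Omega(r)$ is necessary and sufficient when $t\le m$. Sending the classifier of [9] would also give a non-interactive proof of $\widetilde O(k)$ bits. What is new here is the communication, in both the upper and the lower bounds.

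The closest result on communication is due to Andoni, Malkin and Nosatzki [2]. They consider two honest parties, each holding $m$ samples of only one of the distributions, and show that $\widetilde\Theta(n^2/m^2)$ bits are needed and suffice for constant ϵ. In our setting both parties sample both distributions, the prover already knows the answer, and the two directions of communication have very different costs.

Our protocols combine domain compression [1] with the majority classifier analyzed in [9, Prop. 2]. Restricting attention to a part of the domain in order to save communication appears in [8].

Our lower bound uses the symmetric data-processing method of Hadar, Liu, Polyanskiy and Shayevitz [12], which builds on [13]. It also uses the direct-sum and cut-and-paste arguments of [3], and the idea of masking collisions by heavy elements [4, 15]. The shape of the trade-off resembles that of lopsided set disjointness [14]. The method of [12] does not suffice as it stands, for two reasons. We must charge the two parties at different rates, and their inputs are strongly dependent even on NO-instances.

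**Organization.** Section 2 fixes the model. Theorem 1.1 is proved in Section 3. Section 4 contains general lemmas about two-party protocols, which are used in Section 5 to prove Theorem 1.2.

## 2 The model and its complexity measures

We use the proof systems of [11, Def. 2.3]. On a YES-instance, the verifier accepts with probability at least $2/3$ when interacting with the honest prover. On a NO-instance, it accepts with probability at most $1/3$ under any prover strategy, where the strategy may depend on the instance. A party has sample complexity $s$ if it takes at most $s$ samples from each distribution.

As usual, the transcript determines who sends the next bit, and communication bounds hold in every execution. A protocol may designate some of the verifier's messages as *free*, provided that they are determined by the verifier's coins and the preceding transcript. All other bits of the verifier are called *sample-dependent*. In a public-coin system all the verifier's messages are free. Our upper bounds count all bits, whereas our lower bound does not charge for free messages.

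A *labeled sample* is a pair $(i,\sigma)$, where the label $\sigma\in\{\pm1\}$ is uniform, and $i$ is drawn from $P=(p_i)$ if $\sigma=1$ and from $Q=(q_i)$ otherwise. If $P=Q$, then $\sigma$ is independent of $i$. This is the source of soundness in all our protocols. We write $\mathrm{Poi}(\lambda)$ for a Poisson variable with mean $\lambda$.

## 3 Proving FARNESS via weak predictors

In this section we prove Theorem 1.1. The honest prover finds a rule that predicts the label of a sample with advantage about $\rho=1/\sqrt r$, and the verifier checks the rule on $O(r)$ samples. The rule can be described by about $k$ bits. A verifier with $t\gg r$ samples can afford to discard all but an $r/t$ fraction of them, so it needs only an $r/t$ fraction of this description.

### 3.1 Finding a predictor

Let $\bar m=\min(m,n/\epsilon^2)$, so that $k\le\bar m$ and $\rho=\epsilon^2\sqrt{\bar mk}/n$. Fix a partition of $[n]$ into $k$ *buckets* of size at most $2n/k$, and let $\beta(i)\in[k]$ be the bucket of $i$. Fix also a 4-wise independent family of functions $s:[n]\to\{\pm1\}$, each described by $O(\log n)$ bits.

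A *predictor* is a pair $(s,f)$, where $s$ is in the family and $f:[k]\to\{\pm1\}$. Its *score* on $(i,\sigma)$ is $\sigma\cdot s(i)\cdot f(\beta(i))$. Its *advantage* is its expected score on a labeled sample.

**Lemma 3.1** (weak prediction): *Select $s$ at random and take $\mathrm{Poi}(\bar m)$ labeled samples. Let $f(j)$ be the majority of the values $\sigma s(i)$ over the samples in bucket $j$, with ties broken at random. If $P$ is ϵ-far from $Q$, then with probability at least $c_0$ the advantage of $(s,f)$ is at least $c_0\rho$, where $c_0>0$ is a universal constant.*

**Proof:** Let $d_i=(p_i-q_i)/2$, so that $\sum_i|d_i|>\epsilon$. Let $D_j=\sum_{i:\beta(i)=j}s(i)d_i$ and $e_j=(\sum_{i:\beta(i)=j}d_i^2)^{1/2}$. By Cauchy–Schwarz, $\sum_je_j\ge\epsilon\sqrt{k/(2n)}$.

By 4-wise independence, $\mathrm E[D_j^2]=e_j^2$ and $\mathrm E[D_j^4]\le3e_j^4$, so Hölder's inequality gives $\mathrm E|D_j|\ge e_j/\sqrt3$. Also, $\mathrm E[(\sum_j|D_j|)^2]\le(\sum_je_j)^2$. By the Paley–Zygmund inequality, with probability at least $1/12$,

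$$\sum_j|D_j|\ \ge\ \frac{\sum_je_j}{2\sqrt3}\ \ge\ \epsilon'\stackrel{\rm def}{=}\frac\epsilon5\sqrt{k/n}.$$

Fix such an $s$. Note that $\epsilon'\ge\rho/5$, since $\bar m\le n/\epsilon^2$.

Let $z_j$ be the probability that a labeled sample falls in bucket $j$. The advantage equals $\sum_j|D_j|g_j$, where the signs $g_j=f(j)\cdot\mathrm{sign}(D_j)$ are independent (buckets with $D_j=0$ are ignored). In bucket $j$, the value $\sigma s(i)$ has mean $D_j/z_j$. With probability $\Omega(\min(1,\bar mz_j))$, this bucket receives at least $\max(1,\bar mz_j/2)$ samples. Recall that the majority of $w$ independent signs of mean $\eta\ge0$ has mean $\Omega(\min(1,\eta\sqrt w))$. Hence,

$$\eta_j\stackrel{\rm def}{=}\mathrm E[g_j]=\Omega\left(\min\left(1,\frac{\bar m|D_j|}{\sqrt{1+\bar mz_j}}\right)\right).$$

Split the buckets according to which term attains this minimum. One of the two classes has $\sum|D_j|\ge\epsilon'/2$. For the second class, use Cauchy–Schwarz and $\sum_j\sqrt{1+\bar mz_j}\le\sqrt{2k\bar m}$. In either case,

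$$M\stackrel{\rm def}{=}\sum_j|D_j|\eta_j=\Omega\left(\min\left(\epsilon',\ \epsilon'^2\sqrt{\bar m/k}\right)\right)=\Omega(\rho).$$

It remains to show that the advantage is at least $M/2$ with constant probability. View $g_j$ as *forced* to 1 with probability $\eta_j$, and as uniform otherwise. Given the forced set, any sum of unforced terms is symmetric, and so is non-negative with probability at least $1/2$.

If $|D_j|>M$ for some $j$, then with probability at least $1/4$ we have $g_j=1$ and the other terms have a non-negative sum. Otherwise, the sum of the forced terms has mean $M$ and variance at most $\sum_jD_j^2\eta_j\le M^2$. By Paley–Zygmund it is at least $M/2$ with probability at least $1/8$, and so the advantage is at least $M/2$ with probability at least $1/16$. ■

Next, partition the buckets into $B$ *blocks*, each containing at most $\lceil k/B\rceil$ buckets. A *trial for block $J$* draws $B$ labeled samples and outputs the first one whose bucket is in $J$. If there is none, then the outcome is empty and its score is 0. The *value* of $(s,f,J)$ is the expected score of such a trial. The advantage may be concentrated in a few blocks, so we let the prover choose the block.

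**Lemma 3.2** (a good block): *There is a constant $\nu$ for which the following holds. Suppose that $P$ is ϵ-far from $Q$. Given independent random $s_1,\dots,s_\nu$ and using $O(m+rB\log(2B))$ samples, one can find, with probability at least $0.97$, a triple $(s_\iota,f,J)$ of value at least $c_0\rho/4$.*

**Proof:** Apply Lemma 3.1 to each $s_\iota$, aborting if more than $100\nu\bar m$ samples are called for. For large enough $\nu$, with probability at least $0.98$ we obtain a predictor of advantage $\alpha\ge c_0\rho$.

Let $z_J$ be the probability of block $J$, and let $\alpha_J$ be its contribution to $\alpha$. Since $\sum_J\alpha_J=\alpha$ and $\sum_J(z_J+1/B)=2$, some block satisfies $\alpha_J\ge(z_J+1/B)\cdot\alpha/2$. Using $(1-z)^B\le1/(1+Bz)$, the corresponding value is

$$\frac{\alpha_J}{z_J}\cdot\left(1-(1-z_J)^B\right)\ \ge\ \frac{\alpha_J}{z_J+1/B}\ \ge\ \frac{c_0\rho}2.$$

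Now take $O(r\log(2B))$ fresh batches of $B$ labeled samples, and use each batch as a trial for all blocks. By Hoeffding's inequality, with probability at least $0.99$ this estimates all $\nu B$ values to within $c_0\rho/8$. Output the triple with the largest estimate. ■

Let $R=\lceil(80/c_0)^2r\rceil$. For a triple of value at least $c_0\rho/4$, the total score of $R$ trials has mean at least $20\sqrt R$ and variance at most $R$. Hence,

$$\Pr\left[\text{the total score exceeds }10\sqrt R\right]\ge0.99.\tag{2}$$

### 3.2 The non-interactive proof

In Parts 2 and 3 we may assume that $t\le T$, since otherwise the verifier runs the tester of [6] by itself. We set $B=\lfloor t/r\rfloor$, and note that

$$\frac{rk}t\ge\frac n{\epsilon^2t}\ge n^{1/3}\qquad\text{and}\qquad B\le\frac{\epsilon^4tmk}{n^2}\le\left(\frac mt\right)^2.\tag{3}$$

For the last inequality, use $k\le m$ if $t\le n^{2/3}/\epsilon^{4/3}$, and use $k\le n$ if $t\le\sqrt n/\epsilon^2$. It follows that each block has $O(rk/t)$ buckets, and that Lemma 3.2 uses $O(m+t\log(2m/t))=O(m)$ samples.

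**Protocol 3.3** (a non-interactive proof for FARNESS):

1. *The honest prover finds $(s,f,J)$ using Lemma 3.2. It sends $s$, the name of $J$, and the restriction of $f$ to $J$.*
2. *The verifier performs $R$ trials for $J$, and accepts if and only if their total score exceeds $10\sqrt R$.*

The verifier takes $RB=O(t)$ samples. The proof has length $O(rk/t+\log n)$, which is $O(rk/t)$ by Eq. (3). Completeness follows from Lemma 3.2 and Eq. (2).

If $P=Q$, then given the proof and the sampled elements, the total score is a sum of at most $R$ independent uniform signs. By Chebyshev's inequality, the verifier accepts with probability at most $0.01$. This proves Part 2.

### 3.3 Shifting the communication to the verifier

The verifier of Protocol 3.3 reads at most $R$ values of $f$. It can shorten the proof by telling the prover roughly where these values are.

**Protocol 3.4** (an intermediate system, with parameter $K$): *Each block $J$ is partitioned in advance into $\lceil KR\rceil$ groups, each of at most $\lceil|J|/(KR)\rceil$ buckets.*

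1. *The honest prover finds $(s,f,J)$ using Lemma 3.2, and sends $s$ and the name of $J$.*
2. *The verifier performs $R$ trials for $J$, and sends the set of groups that were hit.*
3. *The prover sends the restriction of $f$ to these groups. The verifier decides as in Protocol 3.3.*

Completeness is unchanged. So is soundness, because the verifier's message does not depend on the labels. The verifier names at most $R$ out of $\lceil KR\rceil$ groups, which takes $O(r\log K)$ bits. The prover's reply has at most $|J|/K+R$ bits, which is $O(rk/(tK))$ since $K\le k/t$.

The first message has $O(\log n)$ bits, so Part 3 follows whenever $rk/(tK)\ge\log n$. Otherwise, Eq. (3) gives $\log K=\Omega(\log n)$, and Part 3 follows from Part 1.

For Part 1 we use a single block (i.e., $B=1$). As in [11, Sec. 4.2], the prover is asked to guess a secret of the verifier.

**Protocol 3.5** (a laconic prover):

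1. *The verifier selects and sends random $s_1,\dots,s_\nu$, and selects secret uniform signs $\xi_1,\xi_2$. For each $\iota\in[\nu]$ and $e\in\{1,2\}$, it takes $R$ fresh labeled samples and sends the multiset $S_{\iota,e}$ of the pairs $(\beta(i),\ \xi_e\,\sigma\,s_\iota(i))$.*
2. *The honest prover finds $\iota$ and $f$ using Lemma 3.2. For each $e$, it sends the sign of $\sum_{(j,z)\in S_{\iota,e}}f(j)\,z$.*
3. *The verifier accepts if and only if the answer is $(\xi_1,\xi_2)$.*

Each sum in Step 2 equals $\xi_e$ times the total score of $R$ trials, so completeness follows from Eq. (2). If $P=Q$, then the verifier's message is independent of $(\xi_1,\xi_2)$, and any prover succeeds with probability at most $1/4$.

A multiset of size $R$ over $2k$ symbols can be described by $O(r\log(2+k/r))$ bits. This quantity is $\Omega(\log k)$, and $r\le m$ implies $k\ge n^{2/3}$, so it also covers the description of $s_1,\dots,s_\nu$. This completes the proof of Theorem 1.1.

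## 4 Decoupling the inputs of a two-party protocol

In this section we bound the effect on a protocol of removing some of the dependence between its inputs. Mutual information and KL-divergence are measured in nats.

We use the Hellinger distance $h(\alpha,\omega)=\|\sqrt\alpha-\sqrt\omega\|_2$. It is a metric that obeys the data-processing inequality, and its square is convex. It satisfies $\|\alpha-\omega\|_1\le2h(\alpha,\omega)$ and $h^2(\alpha,\omega)\le\mathrm{KL}(\alpha\|\omega)$.

**Lemma 4.1** (elementary facts): *Let $Z$ and $V$ be jointly distributed. Let $V^z$ be the law of $V$ given $Z=z$, and let $\bar V$ be the law of $V$.*

1. *$\mathrm E_z[h^2(V^z,\bar V)]\le I(V;Z)$.*
2. *If $\mathrm E[g(Z)]=0$ and $|g|\le\gamma$, then $\mathrm E\big[\mathrm E[g(Z)|V]^2\big]\le16\gamma^2\cdot\mathrm E_z[h^2(V^z,\omega)]$ for every distribution $\omega$.*
3. *For distributions $\alpha,\omega$ and $K\ge2$, the set $\{v:\alpha(v)\ge K\omega(v)\}$ has $\alpha$-measure at most $4\,\mathrm{KL}(\alpha\|\omega)/\ln K$.*

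**Proof:** Part 1 follows from $h^2\le\mathrm{KL}$.

In Part 2, $|\mathrm E[g(Z)|V=v]|$ is at most $2\gamma$ times the Hellinger distance between the posterior and the prior of $Z$. The mean square of this distance equals $\mathrm E_z[h^2(V^z,\bar V)]$. By the triangle inequality and convexity, this is at most $4\,\mathrm E_z[h^2(V^z,\omega)]$.

For Part 3, write $\mathrm{KL}(\alpha\|\omega)=\sum_v\omega(v)F(\alpha(v)/\omega(v))$, where $F(z)=z\ln z-z+1\ge0$, and use $F(z)\ge(z\ln z)/4$ for $z\ge2$. ■

**The setting.** Let $\mu$ be a distribution of finite entropy with full support on a product of two countable sets. Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent draws from $\mu$. The prover holds $\mathbf X=(X_i)$ and the verifier holds $\mathbf Y=(Y_i)$. They run a deterministic protocol in which the verifier sends at most $a$ bits and the prover at most $b$ bits. Let $\Pi$ be the transcript, and let $\mathrm{view}(\mu)$ be the law of $(\Pi,\mathbf Y)$.

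Let $C$ be a function of $x$ alone or of $y$ alone, and let $\mathbf C=(C_i)$ be its values in the $N$ coordinates. The *decoupling* $\mu^C$ draws $C$ as under $\mu$, and then draws $X$ and $Y$ independently from their laws given $C$. Define

$$\ell(x,y)=\frac{\mu^C(x,y)}{\mu(x,y)}\qquad\text{and}\qquad G=1-\ell.$$

Expectations refer to $\mu$ unless stated otherwise. Note that $\mathrm E[G|C,X]=\mathrm E[G|C,Y]=0$.

To isolate coordinate $i$, we use

$$U_i=(\Pi,X_{<i},Y_{>i})\qquad\text{and}\qquad V_i=(U_i,(C_j)_{j\ne i}).$$

These variables have two standard properties. We state them for $V_i$; they hold also for $U_i$, which is the case of a constant $C$.

First, there are non-negative functions $\phi_v,\psi_v$ such that

$$\Pr[V_i=v\mid X_i=x,Y_i=y]=\phi_v(x)\cdot\psi_v(y).\tag{4}$$

Indeed, fix $X_{\le i}$, $Y_{\ge i}$ and $(C_j)_{j\ne i}$. The remaining inputs $X_{>i}$ and $Y_{<i}$ are then independent, and the inputs that yield a given transcript form a rectangle. For the same reason, the law of $Y_{<i}$ given $(U_i,X_i,Y_i)$ does not depend on $X_i$.

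Second,

$$\sum_iI(V_i;Y_i|C_i,X_i)\le a\qquad\text{and}\qquad\sum_iI(V_i;X_i|C_i,Y_i)\le b.\tag{5}$$

Indeed, by independence of the coordinates, the $i$-th term of the first sum equals $I(\Pi;Y_i|\mathbf C,X_{\le i},Y_{>i})$, which is at most $I(\Pi;Y_i|\mathbf C,\mathbf X,Y_{>i})$. These terms add up to $I(\Pi;\mathbf Y|\mathbf C,\mathbf X)$, and each value of $\mathbf X$ allows at most $2^a$ transcripts. The second sum is symmetric.

**Lemma 4.2** (the cost of decoupling): *Suppose that $1/\Lambda(C)\le\ell\le\Lambda(C)$, where $\Lambda(C)$ has finite moments. Then, with $G_i=G(X_i,Y_i)$,*

$$\mathrm{KL}(\mathrm{view}(\mu)\|\mathrm{view}(\mu^C))\le\sum_i\mathrm E\Big[\Lambda(C_i)\cdot\big(\mathrm E[G_i|V_i,C_i,X_i]^2+\mathrm E[G_i|V_i,C_i,Y_i]^2\big)\Big].$$

*In particular, this divergence is at most $2N\cdot\mathrm E[\Lambda G^2]$.*

We call the two parts of the $i$-th summand its *$X$-term* and its *$Y$-term*. The first half of the proof follows [12].

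**Proof:** By the chain rule, the divergence between the two laws of $(\Pi,\mathbf C,\mathbf Y)$ equals $I(\mathbf X;\mathbf Y|\mathbf C)$ minus the expected divergence between the two laws of $\mathbf X$ given $(\Pi,\mathbf C,\mathbf Y)$. Under $\mu^C$, the latter law does not depend on $\mathbf Y$, because conditioning on a rectangle preserves independence. Hence, the subtracted quantity is at least

$$I(\mathbf X;\mathbf Y|\Pi,\mathbf C)=\sum_iI(X_i;\mathbf Y|\Pi,\mathbf C,X_{<i})\ \ge\ \sum_iI(X_i;Y_i|V_i,C_i).$$

The divergence of the views is therefore at most $\sum_i\big(I(X_i;Y_i|C_i)-I(X_i;Y_i|V_i,C_i)\big)$.

Fix $i$, condition on $C_i$, and omit both from the notation. Let $\ell_v$, $\ell_{v,x}$ and $\ell_{v,y}$ be the conditional expectations of $\ell$ given the indicated values. By Eq. (4), the measure $\Pr[x,y|v]\cdot\ell(x,y)$ is a product measure. Its total mass is $\ell_v$, and its marginals are $\Pr[x|v]\,\ell_{v,x}$ and $\Pr[y|v]\,\ell_{v,y}$. Thus,

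$$\frac{\Pr[x,y|v]}{\Pr[x|v]\Pr[y|v]}=\frac{\ell_{v,x}\cdot\ell_{v,y}}{\ell_v\cdot\ell(x,y)}.$$

Taking expected logarithms, and using $\mathrm E[-\ln\ell]=I(X;Y)$, we get

$$I(X;Y)-I(X;Y|V)=\mathrm E[\ln\ell_V]-\mathrm E[\ln\ell_{V,X}]-\mathrm E[\ln\ell_{V,Y}].$$

All three variables on the right have mean 1 and are at least $1/\Lambda$. The first term is non-positive by Jensen's inequality. For the other two, use $-\ln z\le(1-z)+(1-z)^2/z$. This gives the main claim, and the last claim follows by Jensen's inequality. ■

## 5 The lower bound

In this section we prove Theorem 1.2. The hard instances have three types of elements. *Light* elements carry the difference between $P$ and $Q$. *Medium* elements account for most of the elements that both parties see, and so they dilute what the prover knows. *Heavy* elements account for most of the collisions within the verifier's sample, and so they prevent the verifier from testing by itself. The prover can recognize the heavy elements, and we have to show that it cannot cheaply pass this knowledge on.

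Let $\delta=t/k$ and $\rho=1/\sqrt r$. Thus, $\rho=\epsilon^2m/n$ if $m\le n$, and $\rho=\epsilon$ if $m=\infty$. For now, assume that $\delta$ is below a sufficiently small constant; this is justified in Section 5.4. All implicit constants are universal.

### 5.1 The hard instances

Let $N=\lfloor n/2\rfloor$ and $\kappa=2\epsilon\le1/2$, and view $[N]\times\{\pm1\}$ as a subset of $[n]$. Note that the hypothesis on ϵ implies $n\ge256$. Each $i\in[N]$ independently receives a type, a weight $u_i$ and a direction $\theta_i$, as follows.

| type | probability | $u_i$ | $\theta_i$ |
|---|---|---|---|
| heavy | $10^{-4}\,t/n$ | $1/t$ | $0$ |
| medium | $10^{-4}\,k/n$ | $8/k$ | $0$ |
| light | the rest | $1/n$ | a uniform sign |

Let $P(i,e)$ be proportional to $u_i(1+\kappa\theta_ie)$, and let $Q(i,e)$ be proportional to $u_i(1-\kappa\theta_ie)$. Their average $\bar P$ depends only on the types.

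By Markov's inequality, with probability at least $0.98$, the light weights sum to at least $0.98N/n$ and the other weights sum to at most $0.09N/n$. The distance between $P$ and $Q$ is $\kappa$ times the fraction of the weight that is light, so in this case it exceeds ϵ.

Given the types and directions, we generate the parties' inputs independently.

- $Y_i$ is a string of $W_i\sim\mathrm{Poi}(1000\,tu_i)$ independent signs, each of mean $\kappa\theta_i$.
- If $i$ is heavy, then $X_i=\star$. Otherwise, if $m\le n$, then $X_i$ is a string of $\mathrm{Poi}(1000\,mu_i)$ independent signs of mean $\kappa\theta_i$, and if $m=\infty$, then $X_i=\theta_i$.

Let $\mu_0$ be the law of $(X_i,Y_i)$. Let $\mu_3$ be the law obtained by replacing the signs in $Y_i$ by uniform ones.

**Claim 5.1** (from proof systems to protocols): *A proof system as in Theorem 1.2 yields a deterministic protocol, in which the verifier sends at most $a$ bits and the prover at most $b$ bits, such that $\mathrm{view}(\mu_0)$ and $\mathrm{view}(\mu_3)$ are at total variation distance at least $1/4$.*

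**Proof:** For each sign $z$ in $Y_i$, the verifier picks a uniform sign $\sigma$. It puts $(i,\sigma z)$ in a first list if $\sigma=1$, and in a second list otherwise. After shuffling, the lists are independent Poissonized samples of $(P,Q)$ under $\mu_0$, and of $(\bar P,\bar P)$ under $\mu_3$.

If $m\le n$, the prover does the same, generating the strings of the heavy coordinates by itself. If $m=\infty$, it reads $(P,Q)$ off $\mathbf X$. The parties then run the proof system, padding any list that is too short.

When the weights are as above, each list has expected length at least 240 times what is needed. By Chebyshev's inequality, padding then occurs with probability at most $0.02$. Hence, under $\mu_0$ the verifier accepts with probability at least $2/3-0.04$.

Under $\mu_3$, the inputs $\mathbf X$ and $\mathbf Y$ are independent given the types. The prover's behavior is thus a legitimate cheating strategy for $(\bar P,\bar P)$, and the verifier accepts with probability at most $1/3+0.04$.

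Finally, fix all coins so as to preserve this gap, and omit the free messages, which both parties can now compute. ■

Let $\emptyset$ denote the empty string. For a string $y$ of length $w\ge1$, define

$$L(x,y)=2^w\mu_0(Y=y\mid X=x,W=w)\qquad\text{and}\qquad\bar L(y)=2^w\mu_0(Y=y\mid W=w).$$

Both are averages of $\prod_j(1+\kappa\theta y_j)$, and so they lie in $[2^{-w},(3/2)^w]$. Also, $L(\star,y)=1$.

**Claim 5.2** (estimates for a single coordinate): *For every $y$ of length $w\ge1$ and every $x\ne\star$:*

1. *$\mu_0(X=x,W=w)\le(8000\delta)^w\cdot\mu_0(x,\emptyset)$.*
2. *$\mu_0(X\ne\star,W=w)\le2^{O(w)}\delta^{w-1}\cdot\min(\mu_0(\star,y),\mu_0(\star,\emptyset))$, and $\mu_0(W=w)\le2^{O(w)}\,t/(n\cdot w!)$.*
3. *$|L(x,y)-1|\le2^{O(w)}\rho$.*
4. *If $w\ge2$, then $|\bar L(y)-1|\le2^{O(w)}\epsilon^2(t/n)^{w-1}\le2^{O(w)}\rho\,\delta^{w-1}$.*

**Proof:** Given a non-heavy type, $W$ is independent of $X$ and is Poisson with mean at most $8000\delta$. This gives Part 1.

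The joint probability of $W=w$ and the light type is at most $(1000t/n)^w/w!$. For the medium type it is at most $(k/n)(8000\delta)^w/w!$. Both are at most $2^{O(w)}\delta^{w-1}\,t/(n\cdot w!)$. On the other hand, $\mu_0(\star,y)=\Theta(500^w\,t/(n\cdot w!))$, and this holds also for $w=0$. Part 2 follows.

For Part 3, let $\gamma=\mathrm E[\theta\mid\text{light},X=x]$. Expand $\prod_j(1+\kappa\theta y_j)$ and average over $\theta$ given that the coordinate is light and $X=x$. Terms of odd degree are bounded by $\kappa|\gamma|$, and terms of positive even degree by $\kappa^2$. Hence,

$$|L(x,y)-1|\le\Pr[\text{light}\mid X=x,W=w]\cdot2^w(\kappa|\gamma|+\kappa^2).$$

This settles the case $m=\infty$. Suppose that $m\le n$ and that $x$ has length $v$. Then $\gamma=\tanh(\mathrm{artanh}(\kappa)\sum_jx_j)$, so $|\gamma|\le2\kappa v$. If $v=0$ and $w=1$, then $L(x,y)=1$. Otherwise $v+w\ge2$, and comparing the light type with the medium type gives

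$$\Pr[\text{light}\mid X=x,W=w]\le O\left(\frac nm\right)\cdot\left(\frac m{8n}\right)^{v+w}\cdot\left(\frac32\right)^v=O\left(\frac mn\cdot4^{-v}\right).$$

Here we used the fact that both Poisson means of a medium coordinate are at most 8000. Since $(2v+1)4^{-v}\le1$, Part 3 follows.

In Part 4, the same expansion applies with $\gamma=0$. Comparing the light type with the heavy type gives $\Pr[\text{light}\mid W=w]=O((t/n)^{w-1})$. The last inequality holds because $\epsilon^2k/n\le\rho$. ■

We pass from $\mu_0$ to $\mu_3$ through two hybrids. All four distributions have the form $\mu_0(X=x,W=w)\cdot2^{-w}$ times a factor, which is 1 when $w=0$ and is otherwise as follows.

| | $\mu_0$ | $\mu_1$ | $\mu_2$ | $\mu_3$ |
|---|---|---|---|---|
| $w=1$ | $L(x,y)$ | $L(x,y)$ | $L(x,y)$ | $1$ |
| $w\ge2$ | $L(x,y)$ | $\bar L(y)$ | $1$ | $1$ |

Let $\Delta_j=\mathrm{KL}(\mathrm{view}(\mu_{j-1})\|\mathrm{view}(\mu_j))$. The middle step is small regardless of the communication. Bounding $\mathrm{KL}(\mu_1\|\mu_2)$ by the $\chi^2$-divergence, and using Parts 2 and 4 of Claim 5.2, we get

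$$\Delta_2\le N\sum_{w\ge2}\frac{2^{O(w)}\,t}{n\cdot w!}\cdot\frac{\epsilon^4t^2}{n^2}=O\left(\frac{\epsilon^4t^3}{n^2}\right).\tag{6}$$

### 5.2 Coordinates that the verifier sees more than once

Only an $O(\delta)$ fraction of these coordinates are non-heavy. Locating them is akin to solving set disjointness, and so each bit of communication contributes only $O(\delta\rho^2)$.

**Lemma 5.3** (the first step): $\Delta_1=O(\rho^2\cdot\min(t,\ \delta(a+b)))$.

**Proof:** Write $\mu=\mu_0$. Let $C=y$ if $|y|\le1$, and let $C=|y|$ otherwise. Then $\mu^C=\mu_1$. We have $G=0$ when $w\le1$, and $\ell=\bar L/L$ when $w\ge2$. So we may take $\Lambda=3^w$, and Claim 5.2 gives

$$|G(x,y)|\le2^{O(w)}\rho\qquad\text{and}\qquad|G(\star,y)|\le2^{O(w)}\rho\,\delta^{w-1}.\tag{7}$$

By Part 2 of Claim 5.2, $2N\cdot\mathrm E[\Lambda G^2]=O(\rho^2t)$, which is the first bound.

For the second bound, fix a coordinate $i$ and omit it from the variables. Let

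$$I_i=I(U;X|Y)+I(U;Y|X)+I(V;Y|C,X).$$

By Eq. (5), $\sum_iI_i\le2a+b$. Let $U^{x,y}$ and $V^{x,y}$ be the laws of $U$ and $V$ given $(X,Y)=(x,y)$. We first show that, for every $w\ge2$,

$$\Gamma_w\stackrel{\rm def}{=}\sum_{x\ne\star}\ \sum_{|y|=w}\mu(x,y)\,h^2(V^{x,y},V^{\star,y})\ \le\ 2^{O(w)}\delta^{w-1}I_i.\tag{8}$$

Here $V$ is a function of $U$ and $Y_{<i}$, and the law of $Y_{<i}$ given $(U,X,Y)$ does not depend on $X$. By data processing, $h(V^{x,y},V^{\star,y})\le h(U^{x,y},U^{\star,y})$.

Let $d(x)$ be the Hellinger distance between $U^{x,\emptyset}$ and the law of $U$ given $Y=\emptyset$. Let $d'(y)$ be the Hellinger distance between $U^{\star,y}$ and the law of $U$ given $X=\star$. By Part 1 of Lemma 4.1,

$$\sum_x\mu(x,\emptyset)\,d(x)^2+\sum_y\mu(\star,y)\,d'(y)^2\le I_i,\tag{9}$$

where the sums include $x=\star$ and $y=\emptyset$. Eq. (4) implies the cut-and-paste identity $h(U^{x,y},U^{\star,\emptyset})=h(U^{x,\emptyset},U^{\star,y})$. Hence,

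$$h(U^{x,y},U^{\star,y})\le h(U^{x,\emptyset},U^{\star,y})+h(U^{\star,\emptyset},U^{\star,y})\le d(x)+d(\star)+2d'(y)+2d'(\emptyset).$$

The square of the right side is $O(d(x)^2+d(\star)^2+d'(y)^2+d'(\emptyset)^2)$. Sum this with the weights of Eq. (8). The total weight of each square is at most $2^{O(w)}\delta^{w-1}$ times its weight in Eq. (9). For $d(x)^2$ this is Part 1 of Claim 5.2, and for the other three it is Part 2. This proves Eq. (8).

We now bound the contribution of the event $W=w$ to the two terms of Lemma 4.2, using Eq. (7) and Part 2 of Lemma 4.1.

*The $Y$-term.* Condition on $Y=y$ and use $\omega=V^{\star,y}$. The contribution is at most $2^{O(w)}\rho^2\,\Gamma_w$.

*The $X$-term.* Condition on $X=x$ and $W=w$, and let $\omega$ be the law of $V$ given $X=\star$ and $W=w$. By Part 1 of Lemma 4.1,

$$\sum_{|y|=w}\mu(\star,y)\,h^2(V^{\star,y},\omega)\le I_i.$$

Hence, $x=\star$ contributes at most $2^{O(w)}\rho^2\delta^{2w-2}I_i$. For $x\ne\star$, use $h^2(V^{x,y},\omega)\le2h^2(V^{x,y},V^{\star,y})+2h^2(V^{\star,y},\omega)$ and Part 2 of Claim 5.2. Together, these values of $x$ contribute at most $2^{O(w)}\rho^2(\Gamma_w+\delta^{w-1}I_i)$.

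Altogether, coordinate $i$ contributes at most $\rho^2I_i\sum_{w\ge2}2^{O(w)}\delta^{w-1}$. Since $\delta$ is small, this is $O(\rho^2\delta I_i)$. Summing over $i$ completes the proof. ■

### 5.3 Coordinates that the verifier sees once

This step is the source of the trade-off. A bit about $X_i$ is useful only if the verifier has seen $i$, which for non-heavy $i$ has probability $O(\delta)$. The verifier can raise this probability by more than a factor of $K$, but it then pays about $\log K$ bits for each useful coordinate.

**Lemma 5.4** (the last step): *For every $K\ge2$,*

$$\Delta_3=O\left(\rho^2\cdot\min\left(t,\ \frac a{\ln K}+K\delta(a+b)\right)\right).$$

**Proof:** We work under $\mu_2$. Let $-x$ be the result of negating all signs in $x$, where $-\star=\star$, and let $C=\{x,-x\}$. The law $\mu_2$ is invariant under negating both inputs. Hence, given $C$, the length $W$ is independent of $X$, and a string $Y$ of length 1 is uniform. It follows that $\mu_2^C=\mu_3$.

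We have $\ell=1/L$ when $w=1$, and $\ell=1$ otherwise. So we may take $\Lambda=2$. Also, $|G|=O(\rho)$, and $G$ vanishes unless $w=1$ and $x\ne-x$. In particular, $2N\cdot\mathrm E[\Lambda G^2]=O(\rho^2t)$, which is the first bound.

For the second bound, fix a coordinate and condition on $C=\{x_0,-x_0\}$, where $x_0\ne-x_0$ (and so $x_0\ne\star$). Under this conditioning, let $\pi$ be the law of $Y$, and let $a'=I(V;Y|X)$ and $b'=I(V;X|Y)$. Then $X$ is uniform on its two values, and $\Pr[y|x]/\pi(y)\in[1/2,3/2]$. By Part 1 of Claim 5.2, $\pi(y)=O(\delta)$ when $|y|=1$. By Eq. (5), it suffices to bound both terms by $O(\rho^2)\cdot(a'/\ln K+K\delta(a'+b'))$.

*The $X$-term.* Fix $v$ and $x$. Let $p$ be the law of $Y$ given $X=x$, and let $p'$ be its law given also $V=v$. Then

$$\mathrm E[G|v,x]=\sum_{|y|=1}G(x,y)\,(p'(y)-p(y)),$$

a sum of two terms. If $p'(y)\le Kp(y)$, then

$$(p'(y)-p(y))^2\le4Kp(y)\cdot h^2(p',p)=O(K\delta)\cdot\mathrm{KL}(p'\|p).$$

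Otherwise, $(p'(y)-p(y))^2\le p'(y)\le4\,\mathrm{KL}(p'\|p)/\ln K$, by Part 3 of Lemma 4.1. The mean of $\mathrm{KL}(p'\|p)$ is $a'$, so the $X$-term is bounded as required.

*The $Y$-term.* By Part 2 of Lemma 4.1 and Eq. (4), this term is at most $O(\rho^2)\sum_{|y|=1}\pi(y)H(y)$, where

$$H(y)=h^2(V^{x_0,y},V^{-x_0,y})=\sum_v\psi_v(y)\left(\sqrt{\phi_v(x_0)}-\sqrt{\phi_v(-x_0)}\right)^2.$$

Given any value of $Y$, each value of $X$ has probability at least $1/4$. So Part 1 of Lemma 4.1 and the triangle inequality give $\sum_{y'}\pi(y')H(y')\le8b'$, where $y'$ ranges over *all* strings.

Let $\bar\psi_v=\sum_{y'}\pi(y')\psi_v(y')$, and say that $v$ *exposes* $y$ if $\psi_v(y)>2K\bar\psi_v$. The values $v$ that do not expose $y$ contribute at most $2K\sum_{y'}\pi(y')H(y')\le16Kb'$ to $H(y)$. Hence, they contribute $O(K\delta b')$ to $\sum_{|y|=1}\pi(y)H(y)$.

Let $S_y$ be the set of values that expose $y$. These contribute at most $\sum_{x=\pm x_0}V^{x,y}(S_y)$ to $H(y)$. Let $V^x$ be the law of $V$ given $X=x$. Then $V^x(v)\le2\phi_v(x)\bar\psi_v$, so $V^{x,y}(v)\ge K\cdot V^x(v)$ for every $v\in S_y$. By Part 3 of Lemma 4.1 and $\pi(y)\le4\Pr[x,y]$,

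$$\sum_{|y|=1}\pi(y)\sum_xV^{x,y}(S_y)\ \le\ \frac{16}{\ln K}\sum_{x,y}\Pr[x,y]\cdot\mathrm{KL}(V^{x,y}\|V^x)\ =\ \frac{16a'}{\ln K}.$$

The lemma follows. ■

### 5.4 Putting the steps together

By Claim 5.1, the triangle inequality and Pinsker's inequality, $\Delta_1+\Delta_2+\Delta_3=\Omega(1)$. By Eq. (6) and the hypothesis on $t$, we have $\Delta_2=O(c^3)$. Hence, Lemmas 5.3 and 5.4 give a universal constant $c_1>0$ such that, whenever $c$ and $\delta$ are small enough,

$$t\ge c_1r\qquad\text{and}\qquad\frac a{\ln K'}+K'\delta(a+b)\ge c_1r\quad\text{for every }K'\ge2.\tag{10}$$

We now justify the assumption on $\delta$. Recall that $T=n^{2/3}/\epsilon^{4/3}\le n$ and $t\le cT$. Suppose that $m<T$. Then the system also has prover sample complexity $\lceil T\rceil\le n$, and for this value we have $\delta\le c$ and $r\ge T/4$. Eq. (10) gives $t\ge c_1T/4$, which is impossible when $c<c_1/4$. Hence, $k\ge T$ and $\delta\le c\le1/4$.

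Finally, given $K\in[2,1/\delta]$, apply Eq. (10) with $K'=2\sqrt K$. We have $\ln K'\ge(\ln K)/2$ and $K'\delta\le2/\sqrt K\le2/\ln K$. Therefore,

$$\frac{4a}{\ln K}+2K\delta b\ \ge\ c_1r.$$

One of the two summands is at least $c_1r/2$, and Theorem 1.2 follows.

**Provers with $n<m<n/\epsilon^2$.** In this range, Theorem 1.2 holds with $r/\log^2n$ in place of $r$. Use $k=n$ and $\rho=\epsilon^2\sqrt{m/n}\cdot\log n$, and modify the prover's input as follows. For a medium coordinate, $X_i=0$. For a light coordinate, $X_i$ is a string of $\mathrm{Poi}(1000m/n)$ signs of mean $\kappa\theta_i$, which is replaced by $\bot$ if the absolute value of its sum exceeds $c_2\sqrt{m/n}\log n$. The symbols $0$ and $\bot$ are their own negations.

Given $\theta_i$, this sum is a difference of two Poisson variables, and its mean is $O(\sqrt{m/n})$ in absolute value. So, for a large constant $c_2$, the probability that $\bot$ occurs anywhere is at most $0.001$. Claim 5.1 thus remains valid, with the prover generating the medium strings by itself. In Part 3 of Claim 5.2 we now have $|\gamma|=O(\kappa\sqrt{m/n}\log n)$, with $\gamma=0$ for $\bot$, which gives the bound $2^{O(w)}\rho$. The rest of the proof is unchanged. We do not know whether the loss of $\log^2n$ can be avoided.
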